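\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\Os}{\mathrm{O}^{*}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\ov}{\overline{v}}
\newcommand{\La}{\Lambda}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\newcommand{\pf}[1]{\noindent\textbf{#1.}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
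\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Strong approximation of critical branching processes\\[2mm]
with immigration, including the recurrent case}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We couple a critical branching process with immigration, observed at times $1,\dots,n$, with its squared Bessel limit. Every positive immigration mean is allowed. Under exponential moments the error is at most a power of $\log n$, both for Galton--Watson processes and for continuous state processes satisfying Grey's condition. For the latter we also treat jump measures with a moment of order $q>4$. Let $\theta$ be twice the immigration mean divided by the branching variance. If $\theta<1$, the error is then at most $n^{(1-\theta)/(q-2-2\theta)}$ times a power of $\log n$, and this exponent is best possible.
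\end{abstract}

\section{Introduction}

Let $X$ be a critical continuous state and continuous time branching process with immigration (CBI process), with $X_0=0$ and finite second moments. On large scales it is described by two numbers, the immigration mean $\tbeta$ and the branching variance $C$. Indeed, $(n^{-1}X_{\lfloor nt\rfloor})_{t\geq0}$ converges in distribution to the solution of
\begin{equation}\label{SDE}
\dd\cY_t=\tbeta\,\dd t+\sqrt{C\cY_t^+}\,\dd\cW_t,\qquad \cY_0=0,
\end{equation}
where $\cW$ is a Wiener process, see Huang et al.\ \cite[Theorem 2.3]{HMZ}. The same limit arises for Galton--Watson processes with immigration (GWI processes), see Wei and Winnicki \cite{WW}. Barczy, K\"ormendi and Pap \cite{BKP} showed that the conditional least squares (CLS) estimators based on $X_1,\dots,X_n$, suitably normalized, converge in distribution to a functional of $\cY$. Inference at criticality thus treats the observations as if they came from $\cY$. We ask how far the observations, which are of order $n$, must be moved for this to be exactly true.

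For random walks the corresponding question was answered by Koml\'os, Major and Tusn\'ady \cite{KMT}, and Kurtz \cite{Kur} carried their theorem over to density dependent Markov chains. The rate in the diffusion approximation of branching processes was studied by Borovkov \cite{Bor}. Cs\'aki et al.\ \cite{CFR} coupled a transient nearest neighbour walk with a Bessel process within $\OO(n^{1/4+\varepsilon})$, and their local times at level $n$ within $\OO(n^{1/2}\log n)$. Konakov et al.\ \cite{KKM} couple chains and diffusions by making them agree on a coarse grid.

The main difficulty in our problem is the state $0$. Put $\theta:=2\tbeta/C$. If $\theta<1$, then $\cY$ is recurrent, and about $n^{1-\theta}$ of the observations are of order one. At such states the transition law of $X$ is in general not close to that of $\cY$. These observations also carry most of the information on $\tbeta$, see Lu \cite{Lu} for GWI processes. We know of no earlier coupling with error below $n^{1/2}$ in this case.

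We prove that, for every $\theta>0$, the error at integer times is at most a power of $\log n$ under exponential moments (Theorem \ref{main}). For CBI processes with moments of order $q>4$ and $\theta<1$, we determine the optimal polynomial exponent (Theorems \ref{poly} and \ref{lower}). All results on CBI processes assume Grey's condition. As an application we obtain the second term in the limit theorem of \cite{BKP} (Corollary \ref{CLS}). We do not determine the optimal power of the logarithm.

The proof uses the dyadic idea of \cite{KMT}. In the usual scheme, errors are passed from one scale to the next, and near $0$ they may be amplified at each scale. We avoid this by interpolating the observations on each dyadic grid by bridges of $\cY$ and comparing consecutive grids, so that the errors only add up. The key step is a stability property of these bridges which holds down to the boundary in every positive dimension (Proposition \ref{stab}). It is obtained by shifting the birth times in the decomposition of Pitman and Yor \cite{PY}.

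\section{CBI processes and branching chains}

We write $\ZZ_+$ and $\RR_+$ for the non-negative integers and reals, $x^+:=\max\{x,0\}$ and $x\wedge y:=\min\{x,y\}$. A subscript of $\PP$ or $\EE$ indicates the initial state.

A critical CBI process has branching and immigration mechanisms
\[
\varphi(\lambda)=c\lambda^2+\int_0^\infty(\ee^{-\lambda z}-1+\lambda z)\,\mu(\dd z),\qquad
\psi(\lambda)=\beta\lambda+\int_0^\infty(1-\ee^{-\lambda z})\,\nu(\dd z),
\]
where $c,\beta\geq0$ and $\int(z\wedge z^2)\mu(\dd z)+\int(1\wedge z)\nu(\dd z)<\infty$. It is the Markov process on $\RR_+$ with
\[
\EE_x\ee^{-\lambda X_t}=\exp\Bigl\{-xv(t,\lambda)-\int_0^t\psi(v(s,\lambda))\,\dd s\Bigr\},\qquad
\partial_tv=-\varphi(v),\quad v(0,\lambda)=\lambda,
\]
see Li \cite[Chapter 3]{Li}. We always suppose that
\begin{equation}\label{mom}
\int_1^\infty z^q\,(\mu+\nu)(\dd z)<\infty
\end{equation}
holds at least with $q=2$, and put $\tbeta:=\beta+\int z\,\nu(\dd z)$ and $C:=2c+\int z^2\mu(\dd z)$. \emph{Grey's condition} \cite{Grey} is
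\begin{equation}\label{grey}
\int_1^\infty\frac{\dd\lambda}{\varphi(\lambda)}<\infty .
\end{equation}
It holds, for example, if $c>0$. It implies that $C>0$ and that $v(1,\cdot)$ is bounded.

By a critical GWI process we mean $X_k=\sum_{j=1}^{X_{k-1}}\xi_{k,j}+\varepsilon_k$, with independent $\ZZ_+$-valued variables. The $\xi_{k,j}$ have a common law with mean $1$ and variance $C\in(0,\infty)$, and the $\varepsilon_k$ have a common law with mean $\tbeta$. In both models $\theta:=2\tbeta/C$.

In the proofs we multiply the processes by $2/C$. The diffusion then becomes
\[
\dd Y_t=\theta\,\dd t+\sqrt{2Y_t^+}\,\dd\cW_t ,
\]
and both models are covered by the following notion.

\begin{Def}\label{chain}
Let $E=\alpha\ZZ_+$ with $\alpha>0$, or $E=\RR_+$ and $\alpha=0$. A branching chain is a Markov chain on $E$ with $\EE_x\ee^{-\lambda X_1}=\ee^{-xv(\lambda)-g(\lambda)}$, where $\ee^{-xv}$, $x\in E$, and $\ee^{-g}$ are Laplace transforms of probability laws on $E$. Fix $\theta,c_0>0$. The chain satisfies condition $\mathrm H(B)$, where $B\geq2$, if these transforms converge for complex $|\lambda|<1/B$, if there
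\[
|v(\lambda)-\lambda+\lambda^2|\leq B|\lambda|^3,\qquad |g(\lambda)-\theta\lambda|\leq B|\lambda|^2,
\]
and if $1/v(\lambda)\geq1/\lambda+c_0$ for all $\lambda>0$.
\end{Def}

Let $v_\ell$ be the $\ell$-th iterate of $v$ and $g_\ell:=\sum_{j<\ell}g\circ v_j$. The $\ell$-step kernel $P_\ell(x,\cdot)$ has Laplace transform $\ee^{-xv_\ell-g_\ell}$. Under $\mathrm H(B)$ we have $\ov_\ell:=v_\ell(\infty)\leq1/(c_0\ell)$. Hence, given $X_0=w$, the variable $X_\ell$ is the sum of a variable with law $P_\ell(0,\cdot)$ and of $N$ identically distributed positive variables, all independent. We call $N$ the \emph{number of lines surviving $\ell$ steps}. It is Poisson with mean $w\ov_\ell$ if $\alpha=0$, and binomial with parameters $w/\alpha$ and $1-\ee^{-\alpha\ov_\ell}$ otherwise. Only the law of $N$ depends on $w$. As a function of $w$, the probability $\PP_w(N=k)$ is proportional to
\begin{equation}\label{hk}
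h_k(w):=\ee^{-\ov_\ell w}\prod_{i=0}^{k-1}(w-i\alpha)^+ .
\end{equation}

\medskip\noindent\textbf{Conventions.}
The horizon $n$ is large, $\La:=(\log n)^2$, $B\leq n$, and $\ell\in\{1,\dots,n\}$. The constants $K$ and $\kappa$ may change from line to line. In statements about branching chains they depend only on $\theta$, $\alpha$ and $c_0$.
\begin{itemize}
\item $F=\Os(G)$ and $F\lesssim G$ mean $|F|\leq K\La^\kappa G$, while $F\asymp G$ means $G/K\leq F\leq KG$.
\item A statement made under the hypothesis $F\ll G$ holds whenever $F\leq\La^{-\kappa}G$, for a sufficiently large constant $\kappa$.
\item A quantity is \emph{negligible} if it is at most $K\ee^{-\La/K}$. A union of polynomially many negligible events is negligible.
\item Points $x,y\geq0$ are \emph{near} if $x,y\leq An^2$ and $|\sqrt x-\sqrt y|\leq A\La\sqrt\ell$. Here $A$ is any fixed number, on which constants may depend.
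\end{itemize}
Finally, $s(x):=\sqrt{\ell(\ell+x)}$ and $\sigma(y):=y\wedge\sqrt{\ell y}$. If $x$ and $y$ are near, then $s(x)\lesssim s(y)$.

\section{Main results}

Throughout this section, $\cY$ denotes a solution of \eqref{SDE}.

\begin{Thm}\label{main}
Let $X_0=0$ and $\tbeta>0$. Suppose that $X$ is either a critical CBI process satisfying \eqref{grey} and $\int_1^\infty\ee^{\delta z}(\mu+\nu)(\dd z)<\infty$, or a critical GWI process with $\EE\ee^{\delta\xi_{1,1}}+\EE\ee^{\delta\varepsilon_1}<\infty$, for some $\delta>0$. Then there are constants $K,\kappa$ with the following properties.
\begin{itemize}
\item[\textup{(i)}] For each $n\geq3$, there is a coupling of $X$ and $\cY$ such that
\[
\PP\Bigl(\max_{k\leq n}|X_k-\cY_k|>K(\log n)^\kappa\Bigr)\leq K\ee^{-(\log n)^2/K}.
\]
\item[\textup{(ii)}] There is a coupling such that $X_n-\cY_n=\OO((\log n)^\kappa)$ almost surely.
\end{itemize}
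\end{Thm}

\begin{Thm}\label{poly}
Let $X$ be a critical CBI process with $X_0=0$ and $\tbeta>0$, satisfying \eqref{grey}, and \eqref{mom} with some real $q>4$. Put
\[
\gamma:=\frac{1-\theta}{q-2-2\theta}\quad\text{if }\theta<1,\qquad\gamma:=0\quad\text{if }\theta\geq1 .
\]
Then there are a constant $\kappa$ and a coupling such that $X_n-\cY_n=\OO(n^\gamma(\log n)^\kappa)$ almost surely.
\end{Thm}

\begin{Thm}\label{lower}
Let $\theta<1$. For each $n$ take any coupling of $X$ and $\cY$, and put $D_n:=\max_{k\leq n}|X_k-\cY_k|$.
\begin{itemize}
\item[\textup{(i)}] Under the assumptions of Theorem \ref{main}, with $\mu\ne0$ in the CBI case, there is $\delta>0$ such that $\liminf_n\PP(D_n>\delta\log n)>0$.
\item[\textup{(ii)}] Under the assumptions of Theorem \ref{poly}, if $\mu((z,\infty))=z^{-q+\mathrm o(1)}$ as $z\to\infty$, then $\liminf_n\PP(D_n>n^{\gamma'})>0$ for every $\gamma'<\gamma$.
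\end{itemize}
\end{Thm}

\begin{Rem}
We have $\gamma<2/q$, although in case (ii) the largest jump before time $n$ has size about $n^{2/q}$. This gain comes from low frequency sampling. Heuristically, a jump of size $R$ is visible at integer times only if the population is at most of order $R^2$. The time spent there is of order $n^{1-\theta}R^{2\theta}$, and such jumps occur there at rate $R^{2-q}$. The product is of order one when $R=n^\gamma$. No optimality is claimed for $\theta\geq1$.
\end{Rem}

Let $(\widehat\varrho_n,\widehat a_n)$ minimize $\sum_{k=1}^n(X_k-\varrho X_{k-1}-a)^2$. The CLS estimators in \cite{BKP} of the criticality parameter, whose true value is $0$, and of $\tbeta$ are $\widehat b_n:=\log\widehat\varrho_n$ and $\widehat\beta_n:=\widehat a_n/\int_0^1\widehat\varrho_n^{\,s}\,\dd s$. Put
\[
A_j:=\frac1{n^{j+1}}\int_0^n\cY_t^j\,\dd t,\quad
S_j:=\frac1{n^{j+1}}\int_0^n\cY_t^j\,\dd(\cY_t-\tbeta t),\quad
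V_n:=\frac1{n^2}\sum_{k=1}^n\bigl((X_k-X_{k-1})^2-CX_{k-1}\bigr).
\]
By scaling, the law of $(A_1,A_2,S_0,S_1)$ does not depend on $n$.

\begin{Cor}\label{CLS}
Under the assumptions of Theorem \ref{poly}, and for its coupling, $V_n=\OO_{\PP}(n^{-1/2})$ and
\[
\begin{bmatrix}n\widehat b_n\\ \widehat\beta_n-\tbeta\end{bmatrix}
=\frac1{A_2-A_1^2}\left(\begin{bmatrix}S_1-S_0A_1\\ S_0A_2-S_1A_1\end{bmatrix}
-\frac{V_n}2\begin{bmatrix}1\\-A_1\end{bmatrix}\right)
+\OO_{\PP}\bigl(n^{\gamma-1}(\log n)^\kappa\bigr).
\]
\end{Cor}

The first term has exactly the limit law of \cite[Theorem 3.1]{BKP}, and $V_n$ is observable when $C$ is known. For $q=8$, the moment assumption of that paper, the remainder is $\OO_{\PP}(n^{-5/6})$.

\medskip
\pf{Proof of Corollary \ref{CLS}}
Let $M_k:=X_k-X_{k-1}-\tbeta$ and $\epsilon_n:=n^{\gamma-1}(\log n)^\kappa$. For $j=1,2$, It\^o's formula gives
\[
\int_0^n\cY_t^j\,\dd t-\sum_{k=1}^n\cY_{k-1}^j=\int_0^n(\lceil t\rceil-t)\,\dd(\cY_t^j)=\OO_{\PP}(n^j).
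\]
Hence $n^{-j-1}\sum X_{k-1}^j=A_j+\OO_{\PP}(\epsilon_n)$ and $n^{-1}\sum M_k=S_0+\OO_{\PP}(\epsilon_n)$. Further,
\[
2\sum M_kX_{k-1}=X_n^2-(C+2\tbeta)\sum X_{k-1}-n^2V_n,\qquad 2S_1=n^{-2}\cY_n^2-(C+2\tbeta)A_1 ,
\]
so $n^{-2}\sum M_kX_{k-1}=S_1-V_n/2+\OO_{\PP}(\epsilon_n)$. The summands of $n^2V_n$ have constant conditional mean and variance $\OO(k^2)$, whence $V_n=\OO_{\PP}(n^{-1/2})$. Insert these expansions into the least squares formulas, noting that $A_2>A_1^2$ almost surely. The passage from $(n(\widehat\varrho_n-1),\widehat a_n)$ to $(n\widehat b_n,\widehat\beta_n)$ costs $\OO_{\PP}(1/n)$.
\proofend

Theorems \ref{main} and \ref{poly} will be deduced from the next result, in which the dependence on $B$ is linear.

\begin{Thm}\label{core}
Let $X$ be a branching chain satisfying $\mathrm H(B)$ with $B\leq n$, and let $x_0\in E\cap[0,n]$. Then $X$ and $Y$, both started from $x_0$, can be coupled so that $\max_{k\leq n}|X_k-Y_k|\lesssim B$ outside a negligible event.
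\end{Thm}

\pf{Proof of Theorem \ref{main}}
The normalized process, sampled at integer times, is a branching chain. The functions $v$ and $g$ are analytic near $0$; in the CBI case this follows from the differential equation. Moreover $v(\lambda)=\lambda-\lambda^2+\OO(|\lambda|^3)$ and $g'(0)=\theta$. The function $1/v(\lambda)-1/\lambda$ is continuous and positive on $(0,\infty)$, with limits $1$ and $1/v(\infty)>0$ at the ends. So $\mathrm H(B)$ holds for some fixed $B$ and $c_0$, and (i) follows from Theorem \ref{core}.

For (ii) we prove a more general implication. Let $\rho(n)=Kn^\gamma\La^\kappa$ with $0\leq\gamma<1$, and suppose that, for large $n$,
\begin{equation}\label{finite}
\text{for each } x_0\in E\cap[0,n] \text{ there is a coupling from } x_0 \text{ with }\ \PP\Bigl(\max_{k\leq n}|X_k-Y_k|>\rho(n)\Bigr)\leq\frac K\La .
\end{equation}
We claim that there is then a coupling from $0$ with $X_n-Y_n=\OO(n^\gamma(\log n)^{\kappa'})$ almost surely, for some $\kappa'$.

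Put $n_i:=(i!)^2$ and $\ell_i:=n_{i+1}-n_i$. Given $(X_{n_i},Y_{n_i})=(x,y)$, we construct the next $\ell_i$ steps as follows.
\begin{itemize}
\item Couple $X$ by \eqref{finite} with a copy $Y'$ of the diffusion started from $x$.
\item Couple the endpoint of $Y'$ maximally with that of the diffusion $Y$ started from $y$.
\item If the endpoints agree, couple the two bridges by Proposition \ref{stab} below, with $R=|x-y|$.
\end{itemize}
Whenever a hypothesis fails, use the independent coupling. Each of $X$ and $Y$ then has the correct law.

By the branching property, the endpoints differ with conditional probability at most $|x-y|/\ell_i$. We have $\EE(X_{n_i}+Y_{n_i})/\ell_i=\OO(i^{-2})$ and $\log\ell_i\geq i$. By the Borel--Cantelli lemma, almost surely the following holds for all large $i$: $x,y\leq\ell_i$, the endpoints agree and are $\Os(\ell_i)$, and none of the exceptional events occurs. In particular $|X_{n_{i+1}}-Y_{n_{i+1}}|\leq\rho(\ell_i)$. The error on the following block is therefore $\Os(\rho(\ell_{i+1}))$. Since $\ell_i\leq n_i(\log n_i)^2$ for large $i$, the claim follows.
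\proofend

\pf{Proof of Theorem \ref{poly}}
It suffices to check \eqref{finite}. Let $R:=n^\gamma\La^{\kappa_0}$ with $\kappa_0$ large, and let $X'$ be the chain of Lemma \ref{trunc}, started from $x_0$. By that lemma, $X$ and $X'$ can be coupled to agree at times $0,\dots,n$ except with probability at most
\begin{equation}\label{tvsum}
KR^{2-q}\sum_{k<n}\EE\Bigl(1\wedge\frac{R^2}{X'_k}\Bigr)
=KR^{4-q}\sum_{k<n}\int_{R^2}^\infty\PP(X'_k\leq y)\,\frac{\dd y}{y^2}.
\end{equation}
As $X'$ satisfies $\mathrm H(KR)$, \eqref{small} gives $\PP(X'_k\leq y)\leq K(1+k/y)^{-\theta}$ for $y\geq R^2$. So \eqref{tvsum} is at most $KR^{2+2\theta-q}n^{1-\theta}$ if $\theta<1$, and at most $KR^{4-q}\La$ if $\theta\geq1$. In both cases it is at most $K/\La$ when $\kappa_0$ is large. Now apply Theorem \ref{core} to $X'$.
\proofend

\section{Proof of Theorem \ref{core}}

A \emph{bridge} always means a bridge of $Y$. Couplings that depend on parameters are chosen measurably, as in \cite[Corollary 5.22]{Vil}. The theorem rests on two propositions.

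\begin{Pro}\label{stab}
Let $R\geq0$, $D\geq1$ and $x,x',z\in[0,n^2]$, with $|x-x'|\leq R$ and $z\leq D(\ell+x+R)$. The bridges of length $\ell$ from $x$ to $z$ and from $x'$ to $z$ can be coupled so that, outside a negligible event, they differ by at most $K\La^2DR$ at all integer times. By time reversal, the same holds for the bridges from $z$ to $x$ and from $z$ to $x'$.
\end{Pro}

We smooth the chain by a small Gaussian noise, as is done in other dyadic constructions such as \cite{Zai}. Fix $r:=B\La^{\kappa_1}$ as in Lemma \ref{back}. Put $Z_0:=x_0$ and $Z_k:=X_k+r\chi_k$ for $k\geq1$, where the $\chi_k$ are independent standard normal variables, independent of $X$. For laws $\pi,\pi'$ on $\RR$, let $d_R(\pi,\pi')$ be the smallest probability, over all couplings, that the two variables differ by more than $R$.

\begin{Pro}\label{mid}
There is $R\lesssim B$ with the following property. Let $t\in2\ell\ZZ_+$ with $t+2\ell\leq n$. Let $\cG_t$ be generated by the $Z_j$, $j\leq n$, for which $j\leq t$ or $j\in2\ell\ZZ_+$. Let $\pi_t$ be the conditional law of $Z^+_{t+\ell}$ given $\cG_t$. Let $\pi'_t$ be the law of the midpoint of the bridge of length $2\ell$ from $Z_t^+$ to $Z^+_{t+2\ell}$. Then $\EE d_R(\pi_t,\pi'_t)$ is negligible.
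\end{Pro}

\pf{Proof of Theorem \ref{core}}
We may suppose that $n=2^J$ and, in Proposition \ref{mid}, that $R\geq B$. For $0\leq j\leq J$, let $W^{(j)}$ be the process which equals $Z^+$ on $2^j\ZZ_+\cap[0,n]$ and is interpolated by conditionally independent bridges. At integer times, $W^{(0)}$ is within $r\La$ of $X$ outside a negligible event.

Fix $j<J$ and put $\ell=2^j$. For $t=0,2\ell,4\ell,\dots$ in turn, use fresh randomness to draw $U_t$ so that, given $\cG_t$, the pair $(Z^+_{t+\ell},U_t)$ is coupled as in Proposition \ref{mid}. The earlier $U$'s are functions of $\cG_t$ and of the earlier randomness. The law $\pi'_t$ depends only on the values on the grid $2\ell\ZZ_+$. Hence, given these values, the $U_t$ are independent with laws $\pi_t'$. So replacing each $Z^+_{t+\ell}$ by $U_t$ and interpolating by bridges of length $\ell$ produces a copy of $W^{(j+1)}$.

On each interval of length $\ell$, one endpoint has been kept and the other has moved by at most $R$, outside a negligible event. By \eqref{tail}, we may also assume that all values are $\Os(n)$, and that any two neighbouring values $x,z$ of $Z^+$ on the grid $\ell\ZZ_+$ satisfy $z\lesssim\ell+x+B$. Apply Proposition \ref{stab} independently on these intervals. This couples $W^{(j)}$ and $W^{(j+1)}$ with error $\Os(B)$.

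Finally, $W^{(J)}$ and $Y$ are bridges from $x_0$ to $Z_n^+$ and to $Y_n$, respectively. These endpoints can be coupled within $\Os(B)$ outside a negligible event, by Lemma \ref{quant} if $B\ll n$ and by \eqref{tail} otherwise. Proposition \ref{stab} then couples the bridges. Gluing these couplings together gives a total error $(J+2)\Os(B)=\Os(B)$.
\proofend

\pf{Proof of Proposition \ref{stab}}
If $\ell+x\leq R$, both bridges are at most $K\La^2DR$ by \eqref{conc}. Otherwise, interchanging $x$ and $x'$ and doubling $D$ if necessary, we may assume that $\Delta:=x'-x>0$, $R<\ell+x$ and $z\leq2D(\ell+x)$. We use Theorem \ref{PY}. We first match the two families of intervals so that matched intervals have the same right end, and left ends $a'\leq a\leq a'+\Delta/\theta$. Primes refer to the bridge from $x'$. Fix $t\in(0,\ell)$. For a matched pair with right end $b$, let $d$ be the length of $(a',a]\cap[0,t]$ if $b>t$, and $d:=0$ otherwise.

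\emph{Intervals with $b<\ell$.} Take a Poisson process of points $(b,\eta)$ in $(0,\ell)\times\RR_+$ with Lebesgue intensity, and define $a\in[0,b)$ by
\[
\frac1{b-a}=\frac1b+\frac1\theta\Bigl(\eta-\frac x{b^2}\Bigr)^+ .
\]
This produces families (1) and (2) of Theorem \ref{PY}. Define $a'$ by the same formula with $x'$. The right hand side changes by at most $\Delta/(\theta b^2)$, so $0\leq a-a'\leq\Delta/\theta$. For $0<\tau<b$, the set of $\eta$ with $a'<\tau\leq a$ has length $\Delta/b^2$. Hence the sum of the $d$'s over these intervals has mean $\int_t^\ell t\Delta b^{-2}\,\dd b\leq\Delta$.

\emph{Intervals with $b=\ell$.} There are none if $z=0$. Otherwise put $w:=xz/\ell^2$ and $w':=x'z/\ell^2$. Let $\pi_k(w)$ be the probabilities in \eqref{Nw}. Differentiation gives
\[
\partial_w\PP(N_w>k)=\frac{\pi_k(w)}{k+\theta}+\operatorname{Cov}\Bigl(\mathbf 1_{\{N_w>k\}},\frac1{N_w+\theta}\Bigr)\leq\frac{\pi_k(w)}{k+\theta},
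\]
and the left hand side is positive for $w>0$. By the forward equations, the laws of $N_w$ are the marginals of a pure birth process with time parameter $w$ and rates
\[
\varrho_k(w):=\partial_w\PP(N_w>k)/\pi_k(w)\leq1/(k+\theta).
\]
Let $\Pi$ be a unit Poisson process independent of $N_w$, with points $\eta_i$. Realize the birth process on $[w,w']$ by $N_u=N_w+\Pi\bigl(\int_w^u\varrho_{N_y}(y)\,\dd y\bigr)$. Then $N_{w'}=N_w+\Pi(T)$, where
\[
T:=\int_w^{w'}\varrho_{N_y}(y)\,\dd y\leq\overline T:=\frac{\Delta z}{\ell^2(N_w+\theta)} .
\]
Given $N_w$, the variable $T$ is a stopping time of $\Pi$. So the points $\eta_i-T>0$ form a unit Poisson process independent of $N_{w'}$.

Let $\mathsf a:\RR_+\to[0,\ell)$ be the inverse of $a\mapsto z\bigl(\frac1{\ell-a}-\frac1\ell\bigr)$. For the first bridge take $N_w$ copies of $(0,\ell)$ and the intervals $(\mathsf a(\eta_i),\ell)$. For the second take the same $N_w$ copies and the intervals $(\mathsf a((\eta_i-T)^+),\ell)$. In both cases this produces families (3) and (4). Here
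\[
d\leq\overline d(\eta_i):=\mathsf a(\eta_i)-\mathsf a((\eta_i-\overline T)^+).
\]
Since $\mathsf a'\leq\ell^2/z$, we have $\overline d\leq\Delta/\theta$. Also $\int_0^\infty\overline d(\eta)\,\dd\eta=\ell\,\overline T$.

If $\sqrt w\geq\La$, then $\pi_k(w)/\pi_{k+1}(w)=(k+1)(k+\theta)/w\leq1/2$ for $k\leq\sqrt w/2$. Thus $N_w\geq\sqrt w/4$ outside a negligible event. So for every $w$ we may assume $N_w+\theta\geq(1+\sqrt w)/(K\La)$, and then
\begin{equation}\label{Tbar}
\ell\,\overline T\leq\frac{K\La\Delta z}{\ell+\sqrt{xz}}\leq K\La D\Delta .
\end{equation}

\emph{The excursions.} For each matched pair take an independent Wiener process $\mathsf W$ in $\RR^4$. Put
\[
\mathsf B^a_\tau:=(\tau-a)\int_\tau^b\frac{\dd\mathsf W_y}{y-a},\qquad a<\tau<b,
\]
and $\mathsf B^a_\tau:=0$ elsewhere. This is a Brownian bridge on $(a,b)$. Define $\mathsf B^{a'}$ with the same $\mathsf W$. For $a<t<y<b$,
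\[
0\leq\frac{t-a'}{y-a'}-\frac{t-a}{y-a}\leq\frac d{y-a'} .
\]
So the coordinates of $\mathsf B_t^{a'}-\mathsf B_t^a$ and of $\mathsf B_t^{a'}+\mathsf B_t^a$ have variances at most $d^2/(t-a')$ and $4(t-a')$, respectively. The same bounds hold if $a'<t\leq a$. Therefore
\[
\tfrac12\bigl|\,|\mathsf B_t^{a'}|^2-|\mathsf B_t^a|^2\bigr|\leq d\,|G|\,|G'|
\]
with standard normal vectors $G,G'$ in $\RR^4$. They may be dependent, but $\EE\ee^{|G||G'|/4}\leq4$.

Let $\delta_t$ be the distance between the two bridges at time $t$. Since $\theta d/\Delta\leq1$, Jensen's inequality and the exponential formula for Poisson processes give
\[
\EE\bigl(\ee^{\theta\delta_t/(4\Delta)}\bigm|N_w\bigr)\leq\EE\Bigl(\prod4^{\theta d/\Delta}\Bigm|N_w\Bigr)
\leq\exp\Bigl\{\frac{3\theta}\Delta\bigl(\Delta+\ell\,\overline T\bigr)\Bigr\}.
\]
By \eqref{Tbar} and Markov's inequality, $\delta_t\leq K\La D\Delta$ outside a negligible event. The coupling does not depend on $t$, so a union bound completes the proof.
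\proofend

\pf{Proof of Proposition \ref{mid}}
Let $k$ be the number of lines from time $t+2\ell$ surviving $\ell$ steps. Since $d_R$ is convex in its first argument, we may enlarge $\cG_t$ by $X_0,\dots,X_t$ and $k$. We may also replace $Z^+_{t+\ell}$ by $X_{t+\ell}$, at the cost of adding $r\La$ to $R$. Write $x:=X_t$, $\widetilde x:=Z_t^+$ and $z:=Z_{t+2\ell}$.

Given $k$, the chain from time $t+3\ell$ onwards is independent of the chain up to time $t+2\ell$. By Bayes' formula and \eqref{hk}, the conditional law of $X_{t+\ell}$ is therefore proportional to $P_\ell(x,\dd y)H(y)$, with $H$ as in Lemma \ref{back}. Outside a negligible event, $x\lesssim n$, $|\widetilde x-x|\leq r\La$, and $(z,k)$ is regular in the sense of that lemma. The last point follows from Bernstein's inequality.

Let $L:=B\La^\kappa$ with $\kappa$ large. Suppose first that $s(x)\leq L$. By \eqref{tail} and \eqref{conc}, both $X_{t+\ell}$ and the midpoint of the bridge are within $\Os(L)$ of $x$ outside a negligible event. So any coupling will do.

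Now let $s(x)>L$. By \eqref{tail} we may assume that $\sqrt{\widetilde x}$ and $\sqrt{z^+}$ are within $10\La\sqrt\ell$ of $\sqrt x$. The interval
\[
\mathcal J:=\{y>0:|\sqrt y-\sqrt x|\leq20\La\sqrt\ell\}
\]
has length $|\mathcal J|\lesssim s(x)$. By \eqref{conc}, its complement has negligible $\pi'_t$-measure. Represent $X_{t+\ell}$ as $T_x(Y')$, where $T_x$ is the quantile map of Lemma \ref{quant} and $Y'$ has density $p_\ell(x,\cdot)$ given the past. The event $Y'\notin\mathcal J$ is negligible. On its complement, $|X_{t+\ell}-Y'|\lesssim B$.

Given the enlarged $\sigma$-field, $Y'$ has density proportional to $p_\ell(x,y)H(T_x(y))$. By Lemmas \ref{quant} and \ref{back} and by \eqref{logder}, on $\mathcal J$ this is a constant multiple of
\[
y^{\theta-1}f_0(y)\bigl(1+\Os(B/s(x))\bigr),\qquad
f_0(y):=\ee^{-2y/\ell}\,I(\widetilde xy/\ell^2)\,I(yz^+/\ell^2).
\]
The density of $\pi'_t$ is proportional to $y^{\theta-1}f_0(y)$. Condition both laws on $\mathcal J$. Their density ratio is then within $\epsilon=\Os(B/s(x))$ of $1$, and $\epsilon\leq1/10$ by the choice of $L$.

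Let $f$ and $F$ be the density and the distribution function of $\pi'_t$ conditioned on $\mathcal J$. We claim that
\begin{equation}\label{cheeger}
F\wedge(1-F)\leq K|\mathcal J|f\qquad\text{on }\mathcal J .
\end{equation}
The function $f_0$ is log-concave. If $\theta\geq1$, so is $f$, and \eqref{cheeger} follows from unimodality. Let $\theta<1$ and $y_-:=\inf\mathcal J$. To the right of the mode of $f_0$, the function $f$ decreases, so $1-F\leq|\mathcal J|f$. To the left of it, $F(y)\leq f(y)y^{1-\theta}(y^\theta-y_-^\theta)/\theta\leq f(y)(y-y_-)/\theta$. This proves \eqref{cheeger}.

The two distribution functions differ by at most $\epsilon\,(F\wedge(1-F))$. By \eqref{cheeger}, $(F^{-1})'(u)\leq K|\mathcal J|/(u\wedge(1-u))$. So the quantile coupling moves each point by at most $K\epsilon|\mathcal J|\lesssim B$.
\proofend

\section{Proof of Theorem \ref{lower}}

We work with the normalized processes. Fix $\delta\in(0,1/2]$. For $1\leq b\leq n$, let $V$ be the number of $k\in[n/2,n)$ with $|Y_k-b|\leq\delta b$. By \eqref{dens}, $\EE V\asymp b^\theta n^{1-\theta}$. Also $\PP_x(Y_j\leq2b)\leq\PP_0(Y_j\leq2b)\leq K(b/j)^\theta$, which gives $\EE V^2\leq K(\EE V)^2$. By the Paley--Zygmund inequality, there is $c_1=c_1(\delta)>0$ with
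\begin{equation}\label{visits}
\PP\bigl(V\geq c_1b^\theta n^{1-\theta}\bigr)\geq c_1 .
\end{equation}
In each case we show that the event in \eqref{visits} and a small value of $D_n$ occur together with probability tending to $0$.

(i) The argument is in the spirit of B\'artfai \cite{Bar}. The function $v$ differs from its counterpart $\lambda/(1+\lambda)$ for $Y$. Indeed, $\varphi(\lambda)<\lambda^2$ for $\lambda>0$ if $\mu\ne0$, and in the GWI case the offspring law is a lattice law. By analyticity, the Cram\'er rate functions of the two branching laws differ at points $\tau>1$ arbitrarily close to $1$. Fix such a $\tau$. Let $U$ be the one of $X,Y$ with the smaller rate at $\tau$, and $U'$ the other. By Cram\'er's theorem, there are $0<i_1<i_2$ and a small $\delta$ such that, for large $b$ and all states $x$ with $|x-b|\leq3\delta b$,
\[
\PP_x(U_1\geq\tau b)\geq\ee^{-i_1b},\qquad\PP_x(U'_1\geq(\tau-\delta)b)\leq\ee^{-i_2b}.
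\]

Take $b:=(1-\theta)(\log n)/(2i_1)$. Suppose that $D_n\leq\delta b$ and that the event in \eqref{visits} occurs. Then $U$ comes within $2\delta b$ of $b$ at least $c_1n^{1-\theta}$ times before $n$. By the strong Markov property of $U$, except on an event of vanishing probability, at least $\frac12c_1n^{1-\theta}\ee^{-i_1b}$ of these visits are followed by a value at least $\tau b$. Each of them gives a time $k<n$ with $|U'_k-b|\leq3\delta b$ and $U'_{k+1}\geq(\tau-\delta)b$. By \eqref{small}, the expected number of such times is $\Os(n^{1-\theta})\ee^{-i_2b}$. Since $\ee^{(i_2-i_1)b}$ is a positive power of $n$, Markov's inequality completes the proof.

(ii) We may assume $\gamma'>0$. Put $R:=n^{\gamma'}$, $b:=R^2$, $z:=R\La^2$ and $\delta:=1/2$. Start $X$ from $x\in[b/3,2b]$. By Doob's inequality, it stays above $x-z/4\geq b/4$ during $[0,1]$ with probability $1-\mathrm o(1)$. Let $\pi$ be the probability of a branching jump larger than $z$ before time $1$ and before falling below that level. The compensation formula gives $\pi\geq\frac b4\mu((z,\infty))(1-\pi-\mathrm o(1))$. After such a jump, $X$ stays above $x+z/2$ until time $1$ with probability at least $1/2$, by monotonicity in the initial state and Doob's inequality. Thus
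\[
\PP_x(X_1\geq x+z/2)\geq R^{2-q+\mathrm o(1)} .
\]

Suppose that $D_n\leq R$ and that the event in \eqref{visits} occurs. Then $X$ visits $[b/3,2b]$ at least $c_1R^{2\theta}n^{1-\theta}$ times before $n$. Since $n^{1-\theta}R^{2\theta+2-q}$ is a positive power of $n$, one of these visits is followed by an increment of at least $z/2$, except on an event of vanishing probability. At that time $Y$ has an increment of at least $z/2-2R$ from a state below $3b$. By \eqref{tail} for $Y$, the probability that this happens before $n$ is negligible. The normalizing factor $2/C$ is absorbed by a slight change of $\gamma'$.
\proofend

\appendix
\bigskip
\noindent{\bf\Large Appendices}

\section{Squared Bessel processes and their bridges}

The process $2Y$ is a squared Bessel process of dimension $2\theta$. With $u=1+\ell\lambda$, we have $\EE_x\ee^{-\lambda Y_\ell}=u^{-\theta}\exp\{-\frac x\ell(1-\frac1u)\}$. The transition density is
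\begin{equation}\label{dens}
p_\ell(x,y)=\frac{y^{\theta-1}}{\Gamma(\theta)\ell^\theta}\,\ee^{-(x+y)/\ell}\,I\Bigl(\frac{xy}{\ell^2}\Bigr),\qquad
I(w):=\sum_{k=0}^\infty\frac{\Gamma(\theta)\,w^k}{k!\,\Gamma(k+\theta)} .
\end{equation}
Let $N_w$ have the law
\begin{equation}\label{Nw}
\pi_k(w):=\PP(N_w=k)=\frac{\Gamma(\theta)\,w^k}{k!\,\Gamma(k+\theta)\,I(w)},\qquad k\in\ZZ_+ .
\end{equation}
Then $I'(w)/I(w)=\EE(N_w+\theta)^{-1}\leq1/\theta$. Since $N_w$ increases stochastically with $w$, the function $I$ is log-concave. The asymptotics of Bessel functions give $I(m^2)\asymp(1+m)^{1/2-\theta}\ee^{2m}$ for $m\geq0$, and $mI'(m^2)/I(m^2)=1+\OO(1/m)$ for $m\geq1$. Hence
\begin{equation}\label{size}
p_\ell(x,y)\asymp\ell^{-\theta}y^{\theta-1}\bigl(1+\sqrt{xy}/\ell\bigr)^{1/2-\theta}\,\ee^{-(\sqrt x-\sqrt y)^2/\ell}.
\end{equation}
For near $x,y$ we obtain $p_\ell(x,y)\geq\ee^{-K\La^2}$ if $y\geq1$, and
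\begin{equation}\label{logder}
\partial_x\log\bigl(\ee^{-x/\ell}I(xy/\ell^2)\bigr)=\Os(1/s(x)),\qquad
\partial_y\log p_\ell(x,y)=\Os(1/\sigma(y)).
\end{equation}

Let $W$ be the bridge of length $\ell$ from $x$ to $z$, where $x,z\leq n^2$, and let $t\in(0,\ell)$ be an integer. The density of $W_t$ is $p_t(x,y)p_{\ell-t}(y,z)/p_\ell(x,z)$. Completing the square in \eqref{size} shows that, outside a negligible event,
\begin{equation}\label{conc}
\Bigl|\sqrt{W_t}-\Bigl(1-\frac t\ell\Bigr)\sqrt x-\frac t\ell\sqrt z\Bigr|\leq\La\sqrt\ell .
\end{equation}

The next statement is the decomposition of Pitman and Yor \cite[Theorem 5.8]{PY}, combined with their Poisson representation of its components \cite[Sections 3--5]{PY}, in our normalization.

\begin{Thm}\label{PY}
Let $x,z\geq0$. Consider four independent families of subintervals of $(0,\ell)$:
\begin{itemize}
\item[\textup{(1)}] a Poisson family of intervals $(0,b)$ with intensity $xb^{-2}\,\dd b$;
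\item[\textup{(2)}] a Poisson family of intervals $(a,b)$ with intensity $\theta(b-a)^{-2}\,\dd a\,\dd b$;
\item[\textup{(3)}] a Poisson family of intervals $(a,\ell)$ with intensity $z(\ell-a)^{-2}\,\dd a$;
\item[\textup{(4)}] $N_w$ copies of $(0,\ell)$, where $w=xz/\ell^2$.
\end{itemize}
On each interval put an independent function $\frac12|\mathsf B|^2$, where $\mathsf B$ is a Brownian bridge in $\RR^4$ vanishing at both ends and outside the interval. On $(0,\ell)$, the sum of these functions has the law of the bridge of $Y$ from $x$ to $z$.
\end{Thm}

\section{On transition probabilities of branching chains}

In this appendix $X$ is a branching chain satisfying $\mathrm H(B)$.

\begin{Lem}\label{iter}
Let $\lambda\in\mathbb C$ and $u:=1+\ell\lambda$ satisfy $|\lambda|\leq1/(B\La^{10})$, $|u|\geq\La^{-3}$ and $|\arg u|\leq2\pi/3$. Then $v_\ell$ and $g_\ell$ are analytic at $\lambda$, and
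\[
v_\ell(\lambda)=\frac\lambda u+\Os\Bigl(B\ell\Bigl|\frac\lambda u\Bigr|^3\Bigr),\qquad g_\ell(\lambda)=\theta\log u+\Os(B|\lambda|).
\]
Consequently,
\begin{equation}\label{Theta}
\ee^{-xv_\ell(\lambda)-g_\ell(\lambda)}=u^{-\theta}\exp\Bigl\{-\frac x\ell\Bigl(1-\frac1u\Bigr)+\Theta\Bigr\},\qquad
\Theta=\Os(B|\lambda|)\Bigl(1+\frac x\ell\Bigl|1-\frac1u\Bigr|^2\Bigr).
\end{equation}
Moreover, $\ov_\ell=1/\ell+\Os(B/\ell^2)$ if $B\ll\ell$.
\end{Lem}

\pf{Proof}
Put $w_j:=\lambda/(1+j\lambda)$ and $S:=\sum_{j<\ell}|w_j|$. By the condition on $\arg u$, we have $|1+j\lambda|\geq\frac12(1-j/\ell+j|u|/\ell)$ for $j\leq\ell$. Hence $|w_j|\leq2\La^3|\lambda|$. Treating $|u|\leq2$ and $|u|>2$ separately, we also get $S\leq K\La\ell|w_\ell|\leq K\La^4$.

Condition $\mathrm H(B)$ gives $1/v(y)=1/y+1+\OO(B|y|)$ for $|y|\leq1/(4B)$. As $BS|w_j|\leq K\La^{-3}$, induction on $j$ yields $|v_j(\lambda)|\leq2|w_j|$ and $|1/v_j(\lambda)-1/w_j|\leq KBS$. Thus $|v_j(\lambda)-w_j|\leq KBS|w_j|^2$, which gives the first estimate. The second follows from $\log u=\sum_{j<\ell}\log(1+w_j)$ and $\sum_{j<\ell}|w_j|^2\lesssim|\lambda|$.

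Finally, let $\lambda_1:=1/(B\La^{10})$ and $j:=\lceil1/(c_0\lambda_1)\rceil$. Then $\ov_j\leq\lambda_1$, so $v_\ell(\lambda_1)\leq\ov_\ell\leq v_{\ell-j}(\lambda_1)$. Both bounds have reciprocal $\ell+\Os(B)$.
\proofend

For real $\lambda$ in this range, \eqref{Theta} equals $\EE_x\ee^{-\lambda X_\ell}$. Taking $|\lambda|=1/(2s(x)+B\La^\kappa)$ with $\kappa$ large gives $\EE_x\ee^{-\lambda(X_\ell-x)}\leq K$. Hence, outside a $\PP_x$-negligible event,
\begin{equation}\label{tail}
|X_\ell-x|\leq\La\bigl(2s(x)+B\La^\kappa\bigr).
\end{equation}
Taking $\lambda=1/y$ in the estimate of $g_\ell$ gives, for all $x\in E$,
\begin{equation}\label{small}
\PP_x(X_\ell\leq y)\leq K(1+\ell/y)^{-\theta}\qquad\text{if }B\ll y .
\end{equation}
Both bounds also hold for $Y$.

Local limit theorems for critical GWI processes are known, see \cite{STW} and the references there. We need explicit relative errors, but only after smoothing. The contour below is of the kind used in singularity analysis \cite{FO}. Let $\chi$ be an independent standard normal variable, and let $f^r(x,\cdot)$ be the density of $X_\ell+r\chi$ under $\PP_x$.

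\begin{Lem}\label{local}
Let $x\in E$ and $y>0$ be near, and let $B\ll r\ll\sigma(y)$. Then
\begin{align}
f^r(x,y)&=p_\ell(x,y)\bigl(1+\Os(r/\sigma(y))\bigr),\label{La}\\
\PP_x(X_\ell+r\chi\leq y)&=\PP_x(Y_\ell\leq y)+\Os(r)\,p_\ell(x,y).\label{Lb}
\end{align}
If, in addition, $y\leq\ell$ and $xy\leq\ell^2$, then
\begin{equation}\label{Lc}
\ee^{x\ov_\ell}f^r(x,y)-f^r(0,y)=p_\ell(0,y)\bigl(I(xy/\ell^2)-1+\Os(r/\ell)\bigr).
\end{equation}
\end{Lem}

\pf{Proof}
Put $\bar x:=x/\ell$, $\bar y:=y/\ell$, $m:=\sqrt{\bar x\bar y}$ and
\[
u_0:=\frac{1+m}{\bar y},\quad\lambda_0:=\frac{u_0-1}\ell,\quad m_1:=\frac{\bar x}{u_0}=\frac{m^2}{1+m},\quad
\Phi(u):=\bar y(u-1)-\bar x\Bigl(1-\frac1u\Bigr).
\]
Since $x,y$ are near and $u_0-1=\bigl(1+\sqrt{\bar y}(\sqrt{\bar x}-\sqrt{\bar y})\bigr)/\bar y$, we have
\begin{equation}\label{saddle}
\frac1{u_0}\leq K\La^2,\qquad\bar x\Bigl|1-\frac1{u_0}\Bigr|^2\lesssim1,\qquad|\lambda_0|+\frac{\sqrt{1+m}}y\lesssim\frac1{\sigma(y)} .
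\end{equation}
Also $\Phi(u_0)=-(\sqrt{\bar x}-\sqrt{\bar y})^2+1/(1+m)$. So \eqref{size} reads
\begin{equation}\label{size2}
p_\ell(x,y)\asymp y^{-1}\sqrt{1+m}\;u_0^{-\theta}\ee^{\Phi(u_0)} .
\end{equation}

Write $u=1+\ell\lambda=u_0\zeta$, where $\zeta=1+t\ee^{\ii\omega}$, $t\geq0$ and $\pi/2\leq|\omega|\leq2\pi/3$. Then $(1+t)/2\leq|\zeta|\leq1+t$ and $|\lambda-\lambda_0|=(1+m)t/y$. A direct computation gives
\[
\Re\Phi(u)-\Phi(u_0)=(1+m-m_1)\,t\cos\omega+\frac{m_1t^2}{|\zeta|^2}(\cos2\omega+t\cos\omega)\leq-\frac{m_1t^2}{2|\zeta|^2}.
\]
Let $\mathcal V$ be the wedge $|\omega|=2\pi/3$ in the $\lambda$-plane. On $\mathcal V$ the left hand side is at most $-\Xi$, where
\[
\Xi:=\frac12\Bigl(t+\frac{m_1t^2(1+t)}{|\zeta|^2}\Bigr)\geq\frac{(1+m)(t\wedge t^2)}K .
\]
By \eqref{saddle} and \eqref{size2},
\begin{equation}\label{wedge}
\int_{\mathcal V}\bigl|u^{-\theta}\ee^{\Phi(u)}\bigr|\,\ee^{3\Xi/4}\,|\dd\lambda|\leq Kp_\ell(x,y),\qquad
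|\lambda|\lesssim\frac{1+\Xi}{\sigma(y)}\quad\text{on }\mathcal V .
\end{equation}
If $|\lambda-\lambda_0|\leq\La^2/r$, then Lemma \ref{iter} applies. By \eqref{saddle}, $\Theta=\Os(B|\lambda|)(1+m_1t^2/|\zeta|^2)$ there, and the factor $\Os(B|\lambda|)$ is at most $1/8$ since $B\ll r$.

By Fourier inversion,
\[
f^r(x,y)=\frac1{2\pi\ii}\int_{\Re\lambda=\lambda_0}\ee^{\lambda y+r^2\lambda^2/2}\,\EE_x\ee^{-\lambda X_\ell}\,\dd\lambda .
\]
Deform the segment $|\lambda-\lambda_0|\leq\La^2/r$ into the corresponding part of $\mathcal V$ and two circular arcs. On the arcs, the bounds above show that the integrand without its Gaussian factor is at most $Ku_0^{-\theta}\ee^{\Phi(u_0)}$. The same holds on the rest of the vertical line, because $|\EE_x\ee^{-\lambda X_\ell}|\leq\EE_x\ee^{-\lambda_0X_\ell}$. Since $r|\lambda_0|\leq1$, the Gaussian factor is at most $K\ee^{-r^2|\lambda-\lambda_0|^2/5}$. So these pieces contribute at most $\ee^{-\La^4/K}p_\ell(x,y)$.

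On $\mathcal V$, put $G:=\ee^{\Theta+r^2\lambda^2/2}$ if $|\lambda-\lambda_0|\leq\La^2/r$, and $G:=0$ otherwise. Then $|G-1|\lesssim r|\lambda|\ee^{\Xi/2}$ on all of $\mathcal V$. By Hankel's formula, $p_\ell(x,y)=\frac1{2\pi\ii}\int_{\mathcal V}u^{-\theta}\ee^{\Phi(u)}\dd\lambda$. Thus, up to the error just discarded,
\[
f^r(x,y)-p_\ell(x,y)=\frac1{2\pi\ii}\int_{\mathcal V}u^{-\theta}\ee^{\Phi(u)}(G-1)\,\dd\lambda ,
\]
and \eqref{wedge} gives \eqref{La}. The difference of the distribution functions is given by the same formula with $\dd\lambda/\lambda$ in place of $\dd\lambda$. Here we may assume $\lambda_0\ne0$, by continuity in $y$. This gives \eqref{Lb}.

For \eqref{Lc} use the same contour for both terms. Now $m\leq1$, $\bar x\lesssim1$, $|u|\geq1/2$ and $|\bar x/u|\leq2$. The transform to be inverted is $(\ee^{x(\ov_\ell-v_\ell)}-1)\ee^{-g_\ell+r^2\lambda^2/2}$. By Lemma \ref{iter}, $x(\ov_\ell-v_\ell)=\bar x/u+\Os(B/\ell)$. The second factor, cut off as above, is $u^{-\theta}G_0$, where $G_0$ is bounded and $G_0=1+\Os(r|\lambda|)$. Since $|\lambda\bar x/u|\lesssim1/\ell$, the integrand on $\mathcal V$ equals
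\[
\ee^{\lambda y}u^{-\theta}\bigl(\ee^{\bar x/u}-1+\Os(r/\ell)\bigr).
\]
The main term integrates to $\ee^{\bar x}p_\ell(x,y)-p_\ell(0,y)$, and $\int_{\mathcal V}|\ee^{\lambda y}u^{-\theta}|\,|\dd\lambda|\leq Kp_\ell(0,y)$.
\proofend

\begin{Lem}\label{quant}
Let $x\in E$ with $B\ll s(x)$. Let $F_X,F_Y$ be the distribution functions of $X_\ell,Y_\ell$ under $\PP_x$, and $T_x:=F_X^{-1}\circ F_Y$. Then $T_x(y)=y+\Os(B)$ for all $y>0$ near $x$.
\end{Lem}

\pf{Proof}
Choose successively $B\ll r\ll R_0\ll R_1$, all of them $\Os(B)$. We may assume $R_1\ll s(x)$. Suppose that $\sigma(y)\geq R_1$. By \eqref{logder}, $p_\ell(x,\cdot)$ varies by at most a factor $2$ on $[y-R_0,y+R_0]$. By \eqref{Lb},
\[
F_X(y+R_0)\geq\PP_x\Bigl(X_\ell+r\chi\leq y+\frac{R_0}2\Bigr)-\ee^{-\La^4}
\geq F_Y(y)+\Bigl(\frac{R_0}4-\Os(r)\Bigr)p_\ell(x,y)>F_Y(y).
\]
Similarly $F_X(y-R_0)<F_Y(y)$, so $|T_x(y)-y|\leq R_0$. If $\sigma(y)<R_1$, then $R_1\ll s(x)$ forces $y<R_1\leq\ell$. In that case $0\leq T_x(y)\leq T_x(R_1)\leq2R_1$.
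\proofend

The last lemma describes the likelihood of a noisy observation, even when the observation is close to $0$.

\begin{Lem}\label{back}
Let $r:=B\La^{\kappa_1}$, with $\kappa_1$ a sufficiently large constant. Call $(z,k)\in\RR\times\ZZ_+$ regular if, for some $w_0\in E$,
\[
|z-w_0|\leq r\La,\qquad|k-\EE_{w_0}N|\leq\La\bigl(1+\sqrt{w_0/\ell}\bigr),
\]
where $N$ is the number of lines surviving $\ell$ steps. Put $\phi(w):=\ee^{-(w-z)^2/(2r^2)}h_k(w)$ and $H(y):=\EE_y\phi(X_\ell)$. If $(z,k)$ is regular and $r\ll s(z^+)$, then there is $H_0>0$ such that, for all $y\in E$ near $z^+$,
\[
H(y)=H_0\,\ee^{-y/\ell}\,I(yz^+/\ell^2)\bigl(1+\Os(B/s(z^+))\bigr).
\]
\end{Lem}

\pf{Proof}
Take $\kappa_1$ so large that $B\ll r$ in the sense of Lemma \ref{local}, and that the error in Lemma \ref{quant} is at most $r/(3\La)$. Let $R_2:=r\La^{\kappa_2}$ with $\kappa_2$ large. We may assume $R_2\ll s(z^+)$. The measure
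\[
M_y:=\ee^{y\ov_\ell}P_\ell(y,\cdot)-P_\ell(0,\cdot)
\]
is non-negative, because $\PP_y(N=0)=\ee^{-y\ov_\ell}$. We have $\ee^{y\ov_\ell}H(y)=H(0)+M_y(\phi)$. When $z\leq\ell$, we have $y\leq K\La^2\ell$, so $y\ov_\ell=y/\ell+\Os(B/\ell)$ by Lemma \ref{iter}.

\emph{The case $\sigma(z^+)\geq R_2$.} For $|w-z|\leq r\La^2$, regularity gives
\[
(\log h_k)'(w)=\sum_{i<k}\frac1{w-i\alpha}-\ov_\ell=\Os(1/\sigma(z)).
\]
This is immediate if $\alpha=0$. If $\alpha>0$, then $1-k\alpha/w=\ee^{-\alpha\ov_\ell}+\Os(1/\sigma(z))$ is bounded away from $0$, and the sum equals $-\alpha^{-1}\log(1-k\alpha/w)+\OO(1/w)$. Thus $h_k(w)=h_k(z)(1+\Os(r/\sigma(z)))$ on this window. Outside it, log-concavity of $h_k$ gives $\phi\leq h_k(z)\ee^{-\La^4/K}$. So the integral of $\phi$ against a non-negative measure $M$ is $\sqrt{2\pi}\,rh_k(z)$ times the smoothed density of $M$ at $z$, with relative error $\Os(r/\sigma(z))$. There is an additional error of at most $h_k(z)M(\RR_+)\ee^{-\La^4/K}$. It can be absorbed below, where the masses are at most $\ee^{K\La^2}$ and the densities $p_\ell$ at least $\ee^{-K\La^2}$.

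If $z\geq\ell\La^{-3}$, then $s(z)\lesssim\sigma(z)$, and the claim follows from \eqref{La}. If $z<\ell\La^{-3}$, then $yz\leq\ell^2$. Apply \eqref{Lc} to $M_y$ and \eqref{La} to $P_\ell(0,\cdot)$:
\[
\frac{M_y(\phi)}{H(0)}=\bigl(I(yz/\ell^2)-1+\Os(r/\ell)\bigr)\bigl(1+\Os(r/z)\bigr)=I(yz/\ell^2)-1+\Os(r/\ell).
\]
In the last step we used $I(yz/\ell^2)-1\lesssim z/\ell$. The claim follows.

\emph{The case $\sigma(z^+)<R_2$.} Now $-r\La\leq z<R_2\ll\ell$ and $k\leq3\La$. Since $I(yz^+/\ell^2)=1+\Os(r/\ell)$, it suffices to show that $M_y(\phi)\lesssim(r/\ell)H(0)$. Let $w_*$ maximize $\phi(w)\ee^{w/R_2}$ over $\RR_+$. The logarithmic derivative of this function is negative for $w\geq z^++r\La$, so $w_*\leq z^++r\La\leq2R_2$. Hence $\phi(w)\leq\ee^2\phi(w_*)\ee^{-w/R_2}$. Lemma \ref{iter} at $\lambda=1/R_2$ gives
\[
M_y(\phi)\leq\ee^2\phi(w_*)\bigl(\ee^{y(\ov_\ell-v_\ell(\lambda))}-1\bigr)\ee^{-g_\ell(\lambda)}\lesssim\phi(w_*)(r/\ell)^{1+\theta}.
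\]
On $[w_*,w_*+r/\La]$ we have $(\log\phi)'\geq-4\La/r$, so $\phi\geq\ee^{-4}\phi(w_*)$ there. By Lemma \ref{quant}, the $P_\ell(0,\cdot)$-measure of this interval is at least the $\PP_0$-probability that $Y_\ell$ lies in its middle third. By \eqref{dens}, this gives $\phi(w_*)(r/\ell)^\theta\lesssim H(0)$, as required.
\proofend

\section{Removing large jumps}

\begin{Lem}\label{trunc}
Let $X$ be a normalized CBI process satisfying the assumptions of Theorem \ref{poly}. There are constants $K,c_0$ such that, for all large $R$, some branching chain $X'$ on $\RR_+$ satisfies $\mathrm H(KR)$ and has a one-step kernel $P_1'$ with
\[
\|P_1(x,\cdot)-P'_1(x,\cdot)\|_{\mathrm{TV}}\leq KR^{2-q}\Bigl(1\wedge\frac{R^2}x\Bigr),\qquad x\geq0 .
\]
\end{Lem}

\pf{Proof}
By \eqref{grey}, $v(\lambda)=\int(1-\ee^{-\lambda z})\,l(\dd z)$ with a finite measure $l$. Let $l_0$ be the L\'evy measure of $g$. Condition \eqref{mom} implies $\EE_xX_1^q<\infty$, see Ji and Li \cite{JL}. So $l$ and $l_0$ have finite $q$-th moments.

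We first note that $l$ is absolutely continuous. The differential equation gives $v'(\lambda)=\varphi(v(\lambda))/\varphi(\lambda)$. On the line $\Re\lambda=1$, the numerator is bounded. As $\varphi(\lambda)/\lambda$ is a Bernstein function, $|\varphi(\lambda)|\geq\varphi(1)|\lambda|$ there. So $z\ee^{-z}l(\dd z)$ has a square integrable Fourier transform.

Fix a compact interval $Q\subset(0,\infty)$ with $l(Q)>0$, and define
\[
l':=l|_{(0,R]}+\Bigl(R^{-3}\int_R^\infty z^3\,l(\dd z)\Bigr)\delta_R+\mathsf p\cdot l|_Q,\qquad
l_0':=l_0|_{(0,R]}+\Bigl(R^{-1}\int_{(R,\infty)}z\,l_0(\dd z)\Bigr)\delta_R .
\]
Here $\mathsf p$ is the linear combination of $z,z^2,z^3$ for which $l'$ and $l$ have the same moments of orders $1,2,3$. The relevant Gram matrix is invertible, and $\mathsf p=\OO(R^{2-q})$ on $Q$. So $l'\geq\frac12l|_Q$ for large $R$. The measures $l_0$ and $l'_0$ have the same first moment, and
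\begin{equation}\label{diffs}
\int(1+z^2)\,\bigl(|l-l'|+|l_0-l'_0|\bigr)(\dd z)\leq KR^{2-q},\qquad\int z^4\,|l-l'|(\dd z)\leq KR^{4-q}.
\end{equation}

Define $X'$ by these L\'evy measures, keeping the drift of $g$. They are supported in $(0,R]$ and have uniformly bounded second and third moments. This gives the two expansions in $\mathrm H(KR)$. The new branching exponent $\widetilde v$ satisfies $\lambda-\widetilde v(\lambda)\geq(\lambda\wedge\lambda^2)/K$ and $\widetilde v(\lambda)\leq K(1\wedge\lambda)$. This gives a constant $c_0$ independent of $R$.

Interpolate linearly between the L\'evy measures $xl'+l'_0$ and $xl+l_0$, and call the resulting laws $\pi_\tau$, $\tau\in[0,1]$. Then
\[
\pi_1-\pi_0=\int_0^1\!\int(\pi_\tau*\delta_z-\pi_\tau)\,\bigl(x(l-l')+l_0-l'_0\bigr)(\dd z)\,\dd\tau .
\]
Each $\pi_\tau$ has a compound Poisson factor with L\'evy measure $\frac x2l|_Q$. The convolution square of $l|_Q$ dominates a positive multiple of a uniform law. Hence, apart from a part of mass at most $K\ee^{-x/K}$, the law $\pi_\tau$ has as a factor the sum of $4M$ independent uniform variables, with $M\asymp1+x$ and $M\geq2$. A sum of $M$ such variables has a unimodal density bounded by $K/\sqrt M$, so the derivative of this density has $L^1$ norm at most $K/\sqrt M$. The main part of $\pi_\tau$ therefore has a density $f$ with $\|f^{(j)}\|_1\leq K(1+x)^{-j/2}$ for $j\leq4$.

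Now expand $f(\cdot-z)$ by Taylor's formula. For $l-l'$ use the remainder of order two or four, and for $l_0-l_0'$ the remainder of order two. The lower order terms vanish because the moments agree. By \eqref{diffs},
\[
\|\pi_1-\pi_0\|_{\mathrm{TV}}\leq KR^{2-q}\Bigl((1+x)\ee^{-x/K}+\min\Bigl\{1,\frac{R^2}{1+x}\Bigr\}+\frac1{1+x}\Bigr),
\]
which implies the assertion.
\proofend

\begin{thebibliography}{99}

\bibitem{BKP} Barczy, M., K\"ormendi, K. and Pap, G. (2016). Statistical inference for critical continuous state and continuous time branching processes with immigration. \emph{Metrika} \textbf{79} 789--816. arXiv:1411.2232.

\bibitem{Bar} B\'artfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Sci. Math. Hungar.} \textbf{1} 161--168.

\bibitem{Bor} Borovkov, K. A. (1986). On the convergence of branching processes to a diffusion process. \emph{Theory Probab. Appl.} \textbf{30} 496--506.

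\bibitem{CFR} Cs\'aki, E., F\"oldes, A. and R\'ev\'esz, P. (2009). Transient nearest neighbor random walk and Bessel process. \emph{J. Theoret. Probab.} \textbf{22} 992--1009. arXiv:0802.0778.

\bibitem{FO} Flajolet, P. and Odlyzko, A. (1990). Singularity analysis of generating functions. \emph{SIAM J. Discrete Math.} \textbf{3} 216--240.

\bibitem{Grey} Grey, D. R. (1974). Asymptotic behaviour of continuous time, continuous state-space branching processes. \emph{J. Appl. Probab.} \textbf{11} 669--677.

\bibitem{HMZ} Huang, J., Ma, C. and Zhu, C. (2011). Estimation for discretely observed continuous state branching processes with immigration. \emph{Statist. Probab. Lett.} \textbf{81} 1104--1111.

\bibitem{JL} Ji, L. and Li, Z. (2020). Moments of continuous-state branching processes with or without immigration. \emph{Acta Math. Appl. Sin. Engl. Ser.} \textbf{36} 361--373.

\bibitem{KMT} Koml\'os, J., Major, P. and Tusn\'ady, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF, I and II. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{32} 111--131 and \textbf{34} 33--58.

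\bibitem{KKM} Konakov, V., Kucher, D. and Mammen, E. (2026). Strong invariance principles for diffusions, Markov chains and their perturbations. arXiv:2606.11142.

\bibitem{Kur} Kurtz, T. G. (1978). Strong approximation theorems for density dependent Markov chains. \emph{Stochastic Process. Appl.} \textbf{6} 223--240.

\bibitem{Li} Li, Z. (2011). \emph{Measure-Valued Branching Markov Processes}. Springer, Heidelberg.

\bibitem{Lu} Lu, Y. (2026). Drift inference for unit-root Galton--Watson processes with immigration. arXiv:2609.17999.

\bibitem{PY} Pitman, J. and Yor, M. (1982). A decomposition of Bessel bridges. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{59} 425--457.

\bibitem{STW} Sharipov, S., Tarasov, A. and Wachtel, V. (2026). Local limit theorem for branching processes with immigration. arXiv:2611.19363.

\bibitem{Vil} Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer, Berlin.

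\bibitem{WW} Wei, C. Z. and Winnicki, J. (1989). Some asymptotic results for the branching process with immigration. \emph{Stochastic Process. Appl.} \textbf{31} 261--282.

\bibitem{Zai} Zaitsev, A. Yu. (1998). Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.} \textbf{2} 41--108.

\end{thebibliography}

\end{document}
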